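# Minimax Rates for Multiscale Partial Coherence over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dependence between time series recorded on a network often changes with time and scale, and the network often contains hubs. Jiménez-Varón, Knight & Nunes (2026) model such data by locally stationary wavelet processes on networks (Net-LSW), and state that a subprocess-based estimator of partial coherence is consistent on a fixed graph. We show that this estimator can be inconsistent, construct a different one, and determine the optimal accuracy. At scale $j$ of a series of length $T$, put $N=T/2^j$. For an edge whose endpoints have $d$ neighbours in total, the minimax root mean squared error has the exact order
$$\min\Big\{1,\ N^{-1/3}+\big(dN^{-2}\log^2(e+N^2/d)\big)^{1/3}\Big\}.$$
The lower bound holds on every graph. It is attained on every graph when $d=O(N/\log^2N)$, and for every $d$ on graphs of bounded treewidth. The constants depend neither on the scale nor on the number of nodes. Every compactly supported orthonormal wavelet is allowed, and infinitely many unobserved scales may be active. We also obtain the optimal rate for estimating all edges and times simultaneously.

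*Keywords:* graphs; minimax estimation; nonstationary time series; partial coherence; wavelets

# 1 Introduction

Multivariate series in finance, neuroscience and climate science rarely keep the same second order structure over a long record. Their components are often attached to a known network, and one wants to measure the direct dependence along an edge at a given time and scale. Two features make this hard. The scale of interest is observed only in a sum with all other scales. Moreover, a well-connected node may have more neighbours than there are observations in a local time window.

Locally stationary wavelet (LSW) processes were introduced by Nason et al. (2000), and Van Bellegem & von Sachs (2008) studied adaptive estimation of their spectra. Sanderson et al. (2010) and Park et al. (2014) developed wavelet coherence and partial coherence, with consistent estimators in fixed dimension. Shelley et al. (2026) estimate sparse wavelet precision matrices of stationary series. Outside the wavelet setting, high-dimensional time-varying models are treated by Chen et al. (2013), Lu et al. (2018) and Bodelet et al. (2026). These last methods use one kernel window and rely on sparsity that is small relative to its length.

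The closest work is Jiménez-Varón et al. (2026), hereafter JKN, whose Net-LSW model places zeros in the inverse wavelet spectrum at the missing edges. Their main estimation result, Proposition 5.5 with Corollary 5.1, asserts consistency for a fixed graph and scale. At the best bandwidth, their stated spectral rate is $T^{-1/8}$, or $T^{-1/4}$ if the latent subprocesses are observed. They give no rate for partial coherence and no lower bound.

Our first contribution is an exact separation of scales. The subprocess approximation of JKN, adapted from Wu et al. (2026), retains contributions from other scales, and we give an example where the resulting estimator has the wrong limit. We replace it by a bounded lag window of length $O(2^j)$ that annihilates every scale other than $j$. On a fixed graph, this restores the conclusions of JKN with the rate $N^{-1/3}$.

Our second and main contribution is the minimax rate stated in the abstract. It implies that, on any sequence of graphs, the rate $N^{-1/3}$ is attainable **if and only if** $d=O(N/\log^2N)$. This is far above the $N^{2/3}$ effective observations in a window of the usual length. On graphs of bounded treewidth, consistency is possible **if and only if** $d=o(N^2)$. Complete graphs already rule out consistency when $d/N^{3/2}\to\infty$, so some condition on the graph is needed.

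Several ingredients have precedents. Estimating polynomials of a covariance matrix from separate observations is used by Kong & Valiant (2018) and Koltchinskii & Li (2023). Our truncation of products of increments is that of Smolyak (1963), and a related truncation appears in Robins et al. (2008). The lag window has a flat top, as in Politis & Romano (1995). The lower bounds use the method of two fuzzy hypotheses (Tsybakov 2009). In the present model, coarse wavelets make even widely separated stretches of data dependent, and the analysis must control this in polynomials of growing degree.

Section 2 describes the model and Section 3 separates the scales. Section 4 constructs the estimator, Section 5 gives the rates, and Section 6 concludes. All proofs are in the Supplementary Material.

# 2 Background

## 2.1 Network and Data Notation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a known connected graph with $n\ge2$ nodes, and let $\mathrm{ne}(p)$ be the set of neighbours of $p$. We observe $X_0,\dots,X_{T-1}\in\mathbb R^n$. Fix a rescaled time $z\in[0,1]$ and a scale $j\ge1$ with $N=T/2^j\ge1$.

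We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_\mu$ for the $L^\mu$ norm of a random variable. For a node set $W$, $A_W$ is the principal submatrix of $A$ and $P_W$ is the coordinate projection. Constants $c,C>0$ may change between lines. They depend only on the wavelet and on the numbers $\kappa$ and $C_0$ introduced below.

## 2.2 Brief Review of Net-LSW Processes

Take a real, compactly supported orthonormal wavelet whose scaling filter has length $R+1$. Let $\psi_{\ell,k}(t)$ be its discrete non-decimated wavelets and $\Psi_\ell(\tau)=\sum_k\psi_{\ell,k}(0)\psi_{\ell,k}(\tau)$ its autocorrelation wavelets. A Net-LSW process with spectra $S_\ell$ can be written as
$$X_t=\sum_{\ell\ge1}\sum_{k\in\mathbb Z}2^{-\ell/2}\psi_{\ell,k}(t)\,\zeta_{\ell,k},\qquad \zeta_{\ell,k}\sim N_n\big(0,\Sigma_\ell(k/T)\big),\qquad \Sigma_\ell=2^\ell S_\ell. \tag{1}$$
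The vectors $\zeta_{\ell,k}$ are independent. Each $\Sigma_\ell(x)$ is positive definite, and its inverse vanishes at every pair of distinct non-adjacent nodes. Taking every $\Sigma_\ell=\mathrm{Id}$ gives white noise.

With $\Omega=\Sigma_j(z)^{-1}$, the partial coherence on an edge $(p,q)$ is
$$\eta=\eta_j^{(p,q)}(z)=-\Omega_{pq}/(\Omega_{pp}\Omega_{qq})^{1/2}. \tag{2}$$

**Definition 2.1.** *For $\kappa>1$, the class $\mathcal F$ consists of the processes (1) on $\mathcal G$ such that, for all $\ell\ge1$ and $x,y\in\mathbb R$,*
$$\|\Sigma_\ell(x)\|\le\kappa,\qquad \|\Sigma_\ell(x)-\Sigma_\ell(y)\|\le\kappa|x-y|,\qquad \Sigma_j(x)\succeq\kappa^{-1}\mathrm{Id}.$$
*The minimax risk on the edge $(p,q)$ is $\mathcal R=\inf_{\hat\eta}\sup_{\mathcal F}\|\hat\eta-\eta\|_2$.*

**Remark 1 (Relation to the assumptions of JKN).** On a fixed graph, the first condition follows from their summability assumption on the local covariances, by Proposition 3.2 below. The second then follows from their Lipschitz assumptions, provided the Lipschitz constants of the innovation correlations are bounded over scales. The third quantifies invertibility at the target scale only.

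# 3 Separating the Scales

The proofs for this section are in Supplementary Material, Section A.

## 3.1 Leakage in the Subprocess Approximation

JKN form $\widetilde X_{j,t}=2^{-j}\sum_{t'}\Psi_j(t-t')X_{t'}$. Their estimator $\widetilde S_j$ is the smoothed scale-$j$ periodogram of this series, divided by $A_{j,j}=\sum_\tau\Psi_j(\tau)^2$.

**Proposition 3.1.** *Take the Haar wavelet and two adjacent nodes. Let $\Sigma_\ell=\mathrm{Id}$ for $\ell\ne2$, and let $\Sigma_2$ have unit diagonal and constant off-diagonal entry $\gamma\in(0,1)$. For $z\in(0,1)$ and any smoothing span that diverges and is $o(T)$,*
$$\widetilde S_1(z)\xrightarrow{P}\begin{pmatrix}5/12&7\gamma/192\\7\gamma/192&5/12\end{pmatrix},\qquad\text{whereas } S_1=\tfrac12\mathrm{Id}.$$
*The estimated coherence and partial coherence tend to $7\gamma/80$, although both true values are zero.*

This process satisfies the assumptions of JKN, so their Propositions 5.4 and 5.5 and Corollary 5.1 do not hold as stated. The example does not concern their results for observed subprocesses.

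## 3.2 An Exact Lag Window

**Proposition 3.2.** *For every $j\ge1$ there is an even sequence $G_j$, supported on $|\tau|\le R2^{j+1}$, such that $|G_j(\tau)|\le C$ and*
$$\sum_\tau G_j(\tau)\Psi_\ell(\tau)=2^j\delta_{j\ell}\qquad\text{for all }\ell\ge1.$$

Hence the local covariance $c(z,\tau)=\sum_\ell S_\ell(z)\Psi_\ell(\tau)$ satisfies $\Sigma_j(z)=\sum_\tau G_j(\tau)c(z,\tau)$. For the Haar wavelet, for example, $\Sigma_1(z)=c(z,0)-2c(z,1)+c(z,2)$.

For an interval $I$ of integers, let $I^+$ be $I$ extended by $R2^{j+1}$ on each side, and put $N_I=|I|/2^j$. When $I^+\subset[0,T-1]$, define
$$\widehat\Sigma(I)=\frac1{2|I|}\sum_{t\in I}\sum_\tau G_j(\tau)\big(X_tX_{t+\tau}^\top+X_{t+\tau}X_t^\top\big). \tag{3}$$

**Proposition 3.3.** *If $|t/T-z|\le h$ for all $t\in I$, then uniformly over $\mathcal F$ and node pairs $u,v$,*
$$\|\mathbb E\widehat\Sigma(I)-\Sigma_j(z)\|\le\kappa h+C\log(2N)/N,\qquad \operatorname{var}\big(\widehat\Sigma(I)_{uv}\big)\le C/N_I.$$

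**Corollary 3.1 (Fixed network).** *Fix $\mathcal G$, let $N\to\infty$, and take $h\asymp|I|/T\asymp N^{-1/3}$. With probability tending to one, $\log\det\Theta-\operatorname{tr}(\widehat\Sigma(I)\Theta)$ has a unique maximiser among positive definite matrices with the zeros prescribed by $\mathcal G$. The resulting estimators of $\Omega$, $\Sigma_j(z)$, coherence and partial coherence have error $O_P(N^{-1/3})$.*

# 4 Proposed Partial Coherence Estimator

We now let the network grow. The proofs for this section are in Supplementary Material, Section B.

## 4.1 A Polynomial Representation

**Definition 4.1.** *For an edge $(p,q)$, put $d_{pq}=|\mathrm{ne}(p)\cup\mathrm{ne}(q)|$. The splitting number $a_{pq}$ is the least integer $a$ with the following property: there is a set $H\supset\{p,q\}$ of at most $a$ nodes such that each component of $\mathcal G-H$ contains at most $a$ nodes of $\mathrm{ne}(p)\cup\mathrm{ne}(q)$.*

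**Proposition 4.1.** *On every graph, $a_{pq}\le d_{pq}$. If $\mathcal G$ has treewidth $w$, then $a_{pq}\le2+\{(w+1)d_{pq}\}^{1/2}$.*

Take real numbers $a\ge a_{pq}$ and $d\ge d_{pq}$, and a set $H$ as in the definition. The components of $\mathcal G-H$ partition $(\mathrm{ne}(p)\cup\mathrm{ne}(q))\setminus H$. Merge the parts one at a time, closing a group once it has at least $a$ nodes. This gives groups $V_1,\dots,V_\nu$ with $\nu\le1+d/a$. Each set $W_c=H\cup V_c$ has at most $b=3a$ nodes.

For $u,v\in\{p,q\}$ and $m\ge1$, define the multilinear form
$$M_m(A_1,\dots,A_m)=\Big[\prod_{i=1}^m(A_i)_H\Big]_{uv}+\sum_{c=1}^\nu\Big\{\Big[\prod_{i=1}^m(A_i)_{W_c}\Big]_{uv}-\Big[\prod_{i=1}^m(A_i)_H\Big]_{uv}\Big\}. \tag{4}$$

**Proposition 4.2.** *Put $B=\mathrm{Id}-\Sigma_j(z)/\kappa$ and $\lambda=1-\kappa^{-2}$. Then $\|B\|\le\lambda$ and*
$$\Omega_{uv}=\kappa^{-1}\Big\{\delta_{uv}+\sum_{m\ge1}M_m(B,\dots,B)\Big\}.$$

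## 4.2 Multi-Bandwidth Estimation

Define
$$\Lambda(N,d)=\log(e+N^2/d),\qquad r(N,d)=\Big\{\frac1N+\frac{d\,\Lambda(N,d)^2}{N^2}\Big\}^{1/3}.$$
Fix a moment order $\mu\ge2$ and a constant $C_0\ge1$. Write $\bar N=2N/\mu$, $\Lambda=\Lambda(\bar N,d)$ and $r=r(\bar N,d)$. For mean squared error, $\bar N=N$. We assume
$$a_{pq}\le a:=C_0\bar N/\Lambda^2. \tag{5}$$

Let $\Lambda_0$ be a sufficiently large constant. If $\Lambda\le\Lambda_0$, set $\hat\eta=0$. Otherwise carry out the following three stages. We describe them for $z\le1/2$. For $z>1/2$, reflect the intervals about $zT$.

*Stage 1: local spectra.* For each order $m\le\bar m=\lceil\kappa^2\Lambda\rceil$, put $h_l=2^{-l}\sqrt m/\Lambda$, and let $L$ be the largest integer with $h_L\ge r$. For $1\le i\le m$ and $0\le l\le L$, set
$$I_{i,l}=\Big\{t\in\mathbb Z:\ 1+\frac{i-1}m\le\frac{2(t/T-z)}{h_l}\le1+\frac{i-1/2}{m}\Big\},\qquad \widehat B_{i,l}=\mathrm{Id}-\widehat\Sigma(I_{i,l})/\kappa.$$

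*Stage 2: products of increments.* Write $\nabla\widehat B_{i,l}=\widehat B_{i,l}-\widehat B_{i,l-1}$, with all quantities at level $-1$ equal to zero. For $\mathbf l\in\mathbb N_0^m$, let $|\mathbf l|=\sum_il_i$. Compute
$$\widehat M_m=\sum_{|\mathbf l|\le L}M_m(\nabla\widehat B_{1,l_1},\dots,\nabla\widehat B_{m,l_m}),\qquad \widehat\Omega_{uv}=\kappa^{-1}\Big\{\delta_{uv}+\sum_{m=1}^{\bar m}\widehat M_m\Big\}. \tag{6}$$

*Stage 3: normalisation.* Project $\widehat\Omega_{pp}$ and $\widehat\Omega_{qq}$ onto $[\kappa^{-1},\kappa]$, and $\widehat\Omega_{pq}$ onto $[-\kappa,\kappa]$. Substitute these values in (2) to obtain $\hat\eta$.

The restriction $|\mathbf l|\le L$ lets a factor use a short, noisy window only when the other factors use long ones. No sample matrix is inverted.

# 5 Minimax Rates

The proofs for this section are in Supplementary Material, Sections C and D.

**Theorem 5.1 (Minimax rate).**

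1. *For every graph and edge, $\mathcal R\ge c\min\{1,r(N,d_{pq})\}$.*
2. *If $d\ge d_{pq}$, $\mu\ge2$ and (5) holds, the estimator of Section 4.2 satisfies*
$$\sup_{\mathcal F}\|\hat\eta-\eta\|_\mu\le C\min\{1,r(2N/\mu,d)\}.$$

*In particular, $\mathcal R\asymp\min\{1,r(N,d_{pq})\}$ whenever $a_{pq}\le C_0N/\Lambda(N,d_{pq})^2$.*

For the upper bound, we distinguish the wavelets that meet one interval $I_{i,l}^+$ from those that meet several. For the lower bound, we correlate perturbations at widths $2^{-l}$ and $2^{-(L-l)}$ for all $l$ at once, which produces the logarithm.

In the remaining statements, the graph, edge and scale may vary with $T$, and $N\to\infty$.

**Corollary 5.1 (Degree thresholds).**

1. *On any sequence of graphs, $\mathcal R=O(N^{-1/3})$ if and only if $d_{pq}=O(N/\log^2N)$.*
2. *If $a_{pq}=o(N)$, then $\mathcal R\to0$ if and only if $d_{pq}=o(N^2)$.*
3. *If the treewidth is at most $w$, then $\mathcal R\asymp\min\{1,r(N,d_{pq})\}$ for all degrees, with constants depending also on $w$.*

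The degree alone does not determine the rate. The next result is in the spirit of the impossibility result of Verzelen & Gassiat (2018) for regression with unknown design covariance.

**Proposition 5.1 (Complete graphs).** *If $\mathcal G$ is complete and $n/N^{3/2}\to\infty$, then $\liminf\mathcal R>0$.*

**Corollary 5.2 (All edges and times).** *Suppose that $N'=N/\log(nN)\to\infty$ and that the maximum degree is $O(N'/\log^2N')$. Then*
$$\inf_{\hat\eta}\sup_{\mathcal F}\ \mathbb E\max_{p\ne q}\sup_{z\in[0,1]}\big|\hat\eta^{(p,q)}_j(z)-\eta_j^{(p,q)}(z)\big|\asymp\Big\{\frac{\log(nN)}N\Big\}^{1/3}.$$

# 6 Discussion

The scale affects the optimal accuracy through $T/2^j$. Under (5), the network affects it only through the degrees of the two endpoints.

The exact rate on dense neighbourhoods that violate (5) remains open. The high-dimensional estimator works edge by edge and uses $\kappa$. We claim a positive definite matrix estimate only on a fixed network. The constants have not been optimised, and we have not studied numerical performance.

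# Supplementary Material

## A Proofs for Section 3

**Preliminaries.** We use standard properties of autocorrelation wavelets (Saito & Beylkin 1993, Nason et al. 2000). The sequence $\psi_{\ell,k}(t)$ depends only on $t-k$, has unit norm, and vanishes for $|t-k|>R2^\ell$.

Let $\Phi$ be the autocorrelation of the scaling function, and put $\Phi_\ell(\tau)=\Phi(2^{-\ell}\tau)$ for $\tau\in\mathbb Z$ and $\ell\ge0$. The function $\Phi$ is continuous, even, bounded by one and zero outside $(-R,R)$. Moreover,
$$\Phi_0(\tau)=\delta_{\tau0},\quad \Phi(2^{-\ell}x)=\sum_k\Phi_\ell(k)\Phi(x-k),\quad \sum_\tau\Phi_\ell(\tau)=2^\ell,\quad \Psi_\ell=2\Phi_{\ell-1}-\Phi_\ell.$$
Finally, $\Phi_\ell(\tau)=0$ for $|\tau|>R(2^\ell-1)$. The value $\Phi_1(R)$ is nonzero, being the product of the two end coefficients of the filter.

Telescoping gives $\sum_\ell2^{-\ell}\Psi_\ell(\tau)=\delta_{\tau0}$. Therefore, for fixed vectors $x_t$,
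$$\operatorname{var}\Big(\sum_tx_t^\top X_t\Big)\le\kappa\sum_{\ell,k}2^{-\ell}\Big|\sum_t\psi_{\ell,k}(t)x_t\Big|^2=\kappa\sum_t|x_t|^2. \tag{7}$$
The same bound holds for any subsum of (1).

### A.1 Proof of Proposition 3.1

Put $y=\cos\omega$. The Fourier transforms of $\Psi_1$ and $\Psi_2$ are $1-y$ and $2(1+y)^2(1-y)$, and $A_{1,1}=3/2$. The filter mapping $X$ to the scale-one coefficients of $\widetilde X_1$ has squared gain $(1-y)^3/4$.

Each channel is unit white noise, and the cross-spectrum is $\gamma(1+y)^2(1-y)/2$. The averages over $\omega$ of $(1-y)^3$ and $(1-y)^4(1+y)^2$ are $5/2$ and $7/16$. The coefficients thus have variance $5/8$ and covariance $7\gamma/128$.

They form a stationary sequence with finite dependence range, so the law of large numbers applies. Dividing by $3/2$ gives the stated limit. With two adjacent nodes the network constraint is empty, and coherence equals partial coherence. □

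### A.2 Proof of Proposition 3.2

Let $\mathcal V$ be the finite-dimensional space of restrictions to $[-2R,2R]$ of functions $f=\sum_kc_k\Phi(\cdot-k)$ with $c_k=c_{-k}$. Put $O=\{x:R/2\le|x|\le2R\}$ and $O_j=O\cap2^{-j}\mathbb Z$.

We first show that if $f$ vanishes on $O_1$, then it vanishes on $[-R,R]$. Since $c_k=f(k)$, we have $c_k=0$ for the integers $k\in O$. Suppose that $k_0$ is the largest integer in $[0,R/2)$ with $c_{k_0}\ne0$. Then $k_0+R/2\in O_1$, and the support of $\Phi_1$ gives
$$f(k_0+R/2)=\sum_{k=k_0}^{k_0+R}c_k\Phi_1(2k_0+R-2k)=c_{k_0}\Phi_1(R)\ne0.$$
This is a contradiction. Hence $c_k=0$ for all $|k|\le2R$, which proves the claim.

It follows that $\int_O|f|$ is a norm on $\mathcal V$. Its Riemann sums over $O_j$ converge uniformly on the unit sphere of $\mathcal V$. So, for all large $j$,
$$\max_{|x|\le R/2}|f(x)|\le C2^{-j}\sum_{x\in O_j}|f(x)|,\qquad f\in\mathcal V.$$
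For each of the finitely many remaining $j$, the same inequality follows from the claim, the inclusion $O_1\subset O_j$ and finite dimensionality.

The functional
$$f|_{O_j}\longmapsto-\sum_{x\in2^{-j}\mathbb Z,\ |x|<R/2}f(x)$$
is therefore well defined, with norm at most $C$ on a subspace of $\ell^1(O_j)$. By the Hahn–Banach theorem, it equals $\sum_{x\in O_j}g(x)f(x)$ for some $g$ with $|g|\le C$. Since $f$ is even, we may take $g$ even.

Set $G_j(\tau)=1$ for $|\tau|<R2^{j-1}$, set $G_j(\tau)=g(2^{-j}\tau)$ for $2^{-j}\tau\in O_j$, and set $G_j=0$ elsewhere. For $\ell\ge j$, the function $\Phi(2^{j-\ell}\cdot)$ lies in $\mathcal V$, so $\sum_\tau G_j(\tau)\Phi_\ell(\tau)=0$. For $0\le\ell<j$, we have $G_j=1$ on the support of $\Phi_\ell$, so the sum equals $2^\ell$. The identity $\Psi_\ell=2\Phi_{\ell-1}-\Phi_\ell$ finishes the proof. □

### A.3 Proofs of Proposition 3.3 and Corollary 3.1

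We have
$$\mathbb EX_tX_{t+\tau}^\top=\sum_{\ell,k}2^{-\ell}\psi_{\ell,k}(t)\psi_{\ell,k}(t+\tau)\Sigma_\ell(k/T).$$
Replace $\Sigma_\ell(k/T)$ by $\Sigma_\ell(t/T)$. By Cauchy–Schwarz, the error at scale $\ell$ has norm at most $C2^{-\ell}\min(1,2^\ell/T)$, and it vanishes for $|\tau|>C2^\ell$. Summing against $G_j$ gives $\Sigma_j(t/T)$, up to an error of at most
$$C\sum_\ell\min(2^j,2^\ell)\,2^{-\ell}\min(1,2^\ell/T)\le C\log(2N)/N.$$
Averaging over $t\in I$ proves the bias bound.

Let $\mathbf X$ be the matrix with rows $X_t^\top$, $t\in I^+$. Then $\widehat\Sigma(I)=\mathbf X^\top Q\mathbf X$ for a symmetric matrix $Q$ with entries bounded by $C/|I|$. It has at most $C2^j$ nonzero entries in each row, and at most $C2^j|I|$ in total. Thus
$$\|Q\|\le C/N_I,\qquad\|Q\|_F^2\le C/N_I. \tag{8}$$
The variance bound follows from (7), (8) and the variance formula for Gaussian quadratic forms.

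For the corollary, these bounds give $\|\widehat\Sigma(I)-\Sigma_j(z)\|=O_P(N^{-1/3})$. For a positive definite input, the constrained maximiser exists and is unique (Lauritzen 1996). The Hessian is negative definite, so the maximiser is a smooth function of the input by the implicit function theorem. At the input $\Sigma_j(z)$ it equals $\Omega$. This map, inversion and normalisation are all Lipschitz on compact sets of positive definite matrices. □

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

For the first claim, take $H=\{p,q\}$.

The second is a standard separator argument. Mark the nodes of $\mathrm{ne}(p)\cup\mathrm{ne}(q)$, root a tree decomposition of width $w$, and put $t=\{(w+1)d_{pq}\}^{1/2}$. Choose a lowest bag whose subtree contains more than $t$ marked nodes. Add this bag to $H$, unmark all nodes in its subtree, and repeat while possible.

There are at most $d_{pq}/t$ rounds, so $|H|\le t$. Because each chosen bag was lowest, every component of $\mathcal G-H$ contains at most $t$ of the originally marked nodes. Finally, add $p$ and $q$ to $H$. □

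### B.2 Proof of Proposition 4.2

The bound on $B$ is immediate from Definition 2.1. Write $\Sigma=\Sigma_j(z)$ and $V=H\cup V_1\cup\dots\cup V_\nu$. The column $\Omega e_v$ is supported on $V$, so $\Omega_{uv}=[(\Sigma_V)^{-1}]_{uv}$.

Under $N_n(0,\Sigma)$, the groups $V_c$ are conditionally independent given $H$, by the global Markov property. The marginal densities therefore satisfy $f_V=f_H\prod_c(f_{W_c}/f_H)$. Comparing quadratic forms gives
$$\Omega_{uv}=[(\Sigma_H)^{-1}]_{uv}+\sum_c\big\{[(\Sigma_{W_c})^{-1}]_{uv}-[(\Sigma_H)^{-1}]_{uv}\big\}.$$
Now substitute $(\Sigma_W)^{-1}=\kappa^{-1}\sum_{m\ge0}(B_W)^m$. □

## C Proof of the Upper Bound in Theorem 5.1

### C.1 Two Lemmas on Multilinear Forms

**Lemma C.1.** *Let $\mu\ge2$, and let $\xi_1,\dots,\xi_s$ be independent random vectors with $\|\langle x,\xi_i\rangle\|_\mu\le|x|$ for all $x$. For any multilinear form $F$, the norm $\|F(\xi_1,\dots,\xi_s)\|_\mu$ is at most the Euclidean norm of the coefficients of $F$. The latter equals the $L^2$ norm of $F$ at independent standard Gaussian vectors.*

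*Proof.* Write $F=\sum_\alpha F_\alpha\,\xi_{s,\alpha}$ and condition on $\xi_1,\dots,\xi_{s-1}$. The hypothesis and Minkowski's inequality give
$$\|F\|_\mu^2\le\Big\|\sum_\alpha F_\alpha^2\Big\|_{\mu/2}\le\sum_\alpha\|F_\alpha\|_\mu^2.$$
Induct on $s$. □

**Lemma C.2.** *Suppose that $s$ of the matrices $A_1,\dots,A_m$ are independent with independent standard Gaussian entries, and that the others are deterministic with norm at most one. If $s=0$, then $|M_m|\le m^2$. If $s\ge1$, then*
$$\|M_m(A_1,\dots,A_m)\|_2\le m^2\{(1+d/b)\,b^{s-1}\}^{1/2}.$$

*Proof.* Formula (4) sums over the walks of length $m$ from $u$ to $v$ that stay in $H$ or in a single $W_c$, counting each walk once. Group the walks that leave $H$ by their first and last positions $i\le i'$ outside $H$. Such a group contributes $x^\top Dy$, where
$$x^\top=e_u^\top A_1P_H\cdots P_HA_i,\qquad y=A_{i'+1}P_H\cdots P_HA_me_v,$$
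$$D=\sum_cP_{V_c}A_{i+1}P_{W_c}\cdots P_{W_c}A_{i'}P_{V_c}.$$
When $i=i'$, read $D=\sum_cP_{V_c}$. Together with the term for walks inside $H$, there are at most $m^2$ terms. The matrix $D$ is block diagonal, so each term is at most one in absolute value when $s=0$.

A standard Gaussian matrix $Z$ satisfies $\mathbb E(f^\top Zg)^2=|f|^2|g|^2$, and $\mathbb E|P_WZg|^2\le b|g|^2$ when $|W|\le b$. Consider a product $F$ containing $s'\ge1$ Gaussian factors, with such a projection between consecutive factors. Applying the first rule to its leftmost Gaussian factor and the second to the others gives
$$\mathbb E(f^\top Fg)^2\le b^{s'-1}|f|^2|g|^2. \tag{9}$$
This handles the walks inside $H$.

For the other terms, let $s_1,s_2,s_3$ count the Gaussian factors in $x,D,y$. These three objects are independent. The second rule, applied block by block, gives
$$\mathbb E|Dg|^2\le b^{s_2}|g|^2,\qquad \mathbb E|D^\top g|^2\le b^{s_2}|g|^2,\qquad\mathbb E\|D\|_F^2\le d\,b^{s_2}.$$
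There are three cases.

- If $s_1,s_3\ge1$, then (9) applied to $x$ and $y$ gives $\mathbb E(x^\top Dy)^2\le b^{s_1+s_3-2}\,\mathbb E\|D\|_F^2\le d\,b^{s-2}$.
- If $s_1\ge1$ and $s_3=0$, then $\mathbb E(x^\top Dy)^2\le b^{s_1-1}\mathbb E|Dy|^2\le b^{s-1}$. The reverse case is symmetric.
- If $s_1=s_3=0$, then (9) applied to each block gives $\|x^\top Dy\|_2\le b^{(s-1)/2}\sum_c|P_{V_c}x||P_{V_c}y|\le b^{(s-1)/2}$.

Adding the terms proves the lemma. □

### C.2 Error Analysis

If $\Lambda\le\Lambda_0$, then $r^3\ge e^{-\Lambda_0}$, and the result follows from $|\eta|\le1$. Assume from now on that $\Lambda>\Lambda_0$.

**Step 1: parameters.** Since $d\ge2$, the definitions give
$$\bar N\ge e^{\Lambda/2},\qquad e^{-\Lambda/3}\le r\le Ce^{-\Lambda/6},\qquad 1+d/b\le\bar Nr^3. \tag{10}$$
Fix $m\le\bar m$ and put $\theta=m^{3/4}/\Lambda$. For large $\Lambda_0$ we have $r\le h_0\le1/4$, $\theta\le1$, $m\le b$ and $L\le C\Lambda$. Using also $2^L\le h_0/r$ and $b\ge\bar N/\Lambda^2$, we obtain
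$$h_0\le Cm^{-1/2},\quad h_0\sum_{l\ge0}e^{-\theta l}\le2m^{-1/4},\quad e^{\theta L}\le e^{Cm^{3/4}},\quad\frac{1+d/b}{b}\,2^Lh_0\le mr^2. \tag{11}$$

For $I=I_{i,l}$,
$$N_I/\mu\asymp\bar Nh_l/m\ge r^{-2}/\bar m\ge1/r.$$
In particular $N_I\ge\mu$, $1/N_I\le Ch_l$ and $\mu/N_I\le Ch_02^l/b$. The distance from $I$ to any other interval of order $m$ is at least $Th_l/(8m)$. For large $\Lambda_0$, the set $I^+$ therefore lies in $[0,T-1]$, and its distance from the other extended intervals is at least $c|I^+|$.

Let $\gamma_m$ denote any quantity of the form $Cm^Ce^{Cm^{3/4}}(\lambda+Cm^{-1/8})^{m-1}$. Since $\lambda<1$, we have $\sum_m\gamma_m\le C$. We shall prove
$$\|\widehat M_m-M_m(B,\dots,B)\|_\mu\le\gamma_mr. \tag{12}$$

**Step 2: isolating the dependence.** Call a wavelet *shared* if it is nonzero at points of two different extended intervals. Write $X=U+Y$, where $Y$ collects the terms of (1) with shared wavelets. The restrictions of $U$ to the extended intervals are independent of one another and of $Y$.

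Fix $I=I_{i,l}$, and let $\mathbf U,\mathbf Y$ be the corresponding data matrices on $I^+$. A shared wavelet of scale $j'$ meeting $I^+$ has $2^{j'}\ge c|I^+|$. Hence $\operatorname{cov}(Y_t)\preceq C|I^+|^{-1}\mathrm{Id}$ for $t\in I^+$, and
$$\mathbb E|\mathbf Yx|^2\le C|x|^2. \tag{13}$$

Decompose $\widehat B_{i,l}=B_{i,l}+\Xi_{i,l}+\Upsilon_{i,l}$, where
$$B_{i,l}=\mathrm{Id}-\mathbb E(\mathbf U^\top Q\mathbf U)/\kappa,\qquad \Xi_{i,l}=-\{\mathbf U^\top Q\mathbf U-\mathbb E(\mathbf U^\top Q\mathbf U)\}/\kappa,$$
$$\Upsilon_{i,l}=-(\mathbf U^\top Q\mathbf Y+\mathbf Y^\top Q\mathbf U+\mathbf Y^\top Q\mathbf Y)/\kappa.$$
We bound the three parts in turn.

By (8) and (13), $\|\mathbb E\mathbf Y^\top Q\mathbf Y\|\le C/N_I\le Ch_l$. Since $h_l\ge r\ge N^{-1/3}$, Proposition 3.3 gives $\|B_{i,l}-B\|\le Ch_l$. Set $B_{i,l}=B$ for $l>L$. Then
$$\|\nabla B_{i,l}\|\le\delta_l,\qquad \delta_0=\lambda+Ch_0,\qquad\delta_l=Ch_02^{-l}\quad(l\ge1). \tag{14}$$

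Put $\sigma_l^2=C_1h_02^l/b$, where $C_1$ is a large constant. For a centred Gaussian vector with covariance at most $\kappa\,\mathrm{Id}$, a centred quadratic form with matrix $K$ has $L^\mu$ norm at most $C(\sqrt\mu\|K\|_F+\mu\|K\|)$. This is the Gaussian Hanson–Wright inequality. Apply it to the block diagonal matrix whose block at level $l$ is $Q\otimes A_l$. By (7), (8) and $N_I\ge\mu$, for all fixed matrices $A_l$,
$$\Big\|\sum_{l\le L}\langle A_l,\Xi_{i,l}\rangle\Big\|_\mu^2\le\sum_{l\le L}\sigma_l^2\|A_l\|_F^2. \tag{15}$$

For $\Upsilon=\Upsilon_{i,l}$, fixed unit vectors $x,y$ and a node set with $|W|\le b$, we claim that
$$\|x^\top\Upsilon y\|_{m\mu}\le m\sigma_l^2,\qquad \big\||\Upsilon_Wx|\big\|_{m\mu}\le m\sqrt b\,\sigma_l^2,\qquad\big\|\|\Upsilon_W\|_F\big\|_{m\mu}\le b\sigma_l^2. \tag{16}$$
To see this, put $\pi=m\mu$. By Gaussian concentration, the length of a centred Gaussian vector with covariance $\Gamma$ has $L^\pi$ norm at most $(\operatorname{tr}\Gamma)^{1/2}+C(\pi\|\Gamma\|)^{1/2}$. Hence (7) and (13) give
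$$\big\||\mathbf Yx|\big\|_{2\pi}\le C\sqrt\pi,\qquad\big\|\|\mathbf YP_W\|_F\big\|_{2\pi}\le C\sqrt{b+\pi}.$$
Given $\mathbf Y$, the same fact bounds the $L^\pi$ norm of $x^\top\mathbf U^\top Q\mathbf Yy$ by $C\sqrt\pi\,|Q\mathbf Yy|$. It also bounds that of $\|P_W\mathbf U^\top Q\mathbf YP_W\|_F$ by $C\sqrt{b+\pi}\,\|Q\mathbf YP_W\|_F$.

With (8), the first and third quantities in (16) are therefore at most $Cm\mu/N_I$ and $C(b+m\mu)/N_I\le Cb\mu/N_I$. This proves those two bounds for large $C_1$. The second follows by applying the first to each coordinate.

We now insert the decomposition in (6) and treat three kinds of terms.

**Step 3: deterministic terms.** Since $\sum_{l\ge0}\nabla B_{i,l}=B$, Lemma C.2 shows that the deterministic terms differ from $M_m(B,\dots,B)$ by at most
$$m^2\sum_{|\mathbf l|>L}\prod_i\delta_{l_i}.$$
Group the multi-indices by the first position $i$ at which the partial sum exceeds $L$. If $t=l_1+\dots+l_{i-1}\le L$, then
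$$\sum_{l_i>L-t}\delta_{l_i}\le Ch_L2^t\le Cr\,e^{\theta L}(2e^{-\theta})^t.$$
Each earlier position then contributes at most $\sum_l\delta_l2^le^{-\theta l}$, and each later position at most $\sum_l\delta_l$. By (11), both sums are at most $\lambda+Cm^{-1/4}$. The total is at most $\gamma_mr$.

**Step 4: terms containing $\Xi$ but not $\Upsilon$.** Fix the set $J$ of positions carrying $\nabla\Xi$, and let $s=|J|\ge1$. The sum of these terms is multilinear in the independent vectors $(\Xi_{i,l}/\sigma_l)_{l\le L}$, $i\in J$. By (15) and Lemma C.1, we may replace $\Xi_{i,l}$ by $\sigma_lZ_{i,l}$, with independent standard Gaussian matrices $Z_{i,l}$, and bound the $L^2$ norm.

Expanding the differences in the positions of $J$ gives $2^s$ sums. Within each sum, terms with different $\mathbf l_J=(l_i)_{i\in J}$ are orthogonal. Use the triangle inequality for the other levels. Lemma C.2 then gives the bound
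$$2^sm^2(\lambda+Ch_0)^{m-s}\Big\{\frac{1+d/b}b\sum_{|\mathbf l_J|\le L}(C_1h_0)^s2^{|\mathbf l_J|}\Big\}^{1/2}.$$
Summing first over one of the $s$ levels shows that
$$\sum_{|\mathbf l_J|\le L}2^{|\mathbf l_J|}\le2^{L+1}\#\{\mathbf l\in\mathbb N_0^{s-1}:|\mathbf l|\le L\}\le2^{L+1}e^{\theta L}\Big(\sum_{l\ge0}e^{-\theta l}\Big)^{s-1}.$$
By (11), the contribution of $J$ is at most
$$Cm^{5/2}r\,e^{Cm^{3/4}}(\lambda+Ch_0)^{m-s}(Cm^{-1/8})^{s-1}.$$
Sum over $J$, using $\binom ms\le m\binom{m-1}{s-1}$ and the binomial theorem. The total is at most $\gamma_mr$.

**Step 5: terms containing $\Upsilon$.** Expand the differences $\nabla\Xi$ and $\nabla\Upsilon$. By (4), each resulting value of $M_m$ is a signed sum of at most $C(1+d/b)$ products
$$\Pi=e_u^\top(A_1)_W\cdots(A_m)_We_v,\qquad|W|\le b.$$
Give the factors $\nabla B_{i,l}$, $\Xi_{i,l}$ and $\Upsilon_{i,l}$ the weights $\delta_l$, $\sqrt b\,\sigma_l$ and $b\sigma_l^2$, respectively. Let $\omega(\Pi)$ be the product of the $m$ weights. We claim that, if at least one $\Upsilon$ occurs,
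$$\|\Pi\|_\mu\le m^2b^{-1}\omega(\Pi). \tag{17}$$
In proving this, we combine the bounds (16) by Hölder's inequality. This is allowed because there are at most $m$ factors.

Suppose first that no $\Xi$ occurs. If there is one $\Upsilon$, use the first bound in (16). If there are several, the two outermost act on deterministic vectors. Use the second bound for these two and the third for the others. Both cases give (17).

Suppose next that $s\ge1$ factors $\Xi$ occur. They cut $\Pi$ into end vectors $x_0,x_s$ and inner matrices $D_1,\dots,D_{s-1}$. They are independent of one another and of these segments, because different positions use different intervals. By (15) and Lemma C.1, the conditional $L^\mu$ norm of $\Pi$ is at most
$$\Big(\prod_{\Xi\text{ factors}}\sigma_l\Big)\,|x_0|\,\|D_1\|_F\cdots\|D_{s-1}\|_F\,|x_s|.$$
By (14) and the third bound in (16), an end vector contributes at most the product of its weights. An inner matrix contributes at most $\sqrt b$ times that product. These bounds alone give $b^{-1/2}\omega(\Pi)$.

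Some segment contains an $\Upsilon$. If it is an inner segment, its factor $\sqrt b$ is unnecessary, since (16) already bounds a Frobenius norm. If it is an end segment, applying the second bound in (16) to its outermost $\Upsilon$ gains a factor $m/\sqrt b$. This proves (17).

The weights available at level $l$ sum to at most
$$\omega_l=\delta_l+C(h_02^l)^{1/2}+Ch_02^l.$$
By (11), $\sum_l\omega_l2^{-l}e^{-\theta l}\le\lambda+Cm^{-1/4}$. The terms containing $\Upsilon$ therefore have total norm at most
$$Cm^2\frac{1+d/b}b\sum_{|\mathbf l|\le L}\prod_i\omega_{l_i}\le Cm^2\frac{1+d/b}b\,2^Le^{\theta L}(\lambda+Cm^{-1/4})^m\le\gamma_m\frac{r^2}{h_0}\le\gamma_mr.$$
Steps 3–5 prove (12).

**Step 6: conclusion.** By Lemma C.2 and (10), the orders $m>\bar m$ in Proposition 4.2 contribute at most
$$\sum_{m>\bar m}m^2\lambda^m\le C\Lambda^2e^{-\Lambda}\le Cr.$$
Summing (12) by Minkowski's inequality gives $\|\widehat\Omega_{uv}-\Omega_{uv}\|_\mu\le Cr$. The true entries lie in the box used in Stage 3, and (2) is Lipschitz on that box. Hence $\|\hat\eta-\eta\|_\mu\le Cr$. □

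## D Remaining Proofs for Section 5

### D.1 Proof of the Lower Bound in Theorem 5.1

Write $d=d_{pq}$. By symmetry, assume that $p$ has at least $d/2$ neighbours. Throughout, $\epsilon>0$ is a sufficiently small constant.

**A submodel.** For a vector function $\beta$ with coordinates supported on $\mathrm{ne}(p)$, set
$$\Sigma_j=(\mathrm{Id}+\beta e_p^\top)(\mathrm{Id}+\beta e_p^\top)^\top,\qquad\Sigma_\ell=\mathrm{Id}\quad(\ell\ne j). \tag{18}$$
Then
$$\Sigma_j^{-1}=\mathrm{Id}-\beta e_p^\top-e_p\beta^\top+|\beta|^2e_pe_p^\top,\qquad\eta=\frac{\beta_q(z)}{(1+|\beta(z)|^2)^{1/2}}.$$
The process lies in $\mathcal F$ if the supremum and the Lipschitz constant of $\beta$ are at most $3\epsilon$.

It can be realised as follows. Let $Z$ be the white noise (1) with standard Gaussian innovations $\zeta$, and put
$$X^{(v)}=Z^{(v)}+\mathcal D\beta_v,\qquad(\mathcal Df)(t)=2^{-j/2}\sum_k\psi_{j,k}(t)f(k/T)\zeta^{(p)}_{j,k}.$$
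We reveal the sequence $\zeta^{(p)}_{j,\cdot}$ to the statistician, which can only reduce the risk.

Let $f_h(x)=\min\{h/2,(h-|x-z|)_+\}$. For $1/N\le h\le1$, the vector $\mathcal Df_h\in\mathbb R^T$ has at most $CTh$ coordinates that are not identically zero. Each is centred Gaussian with variance at most $2^{-j}h^2$. Consequently,
$$\|\langle\mathcal Df_h,\mathcal Df_{h'}\rangle\|_2\le CNh\,h'^2,\qquad1/N\le h'\le h\le1. \tag{19}$$

**The term $N^{-1/3}$.** Compare $\beta=0$ with $\beta=\epsilon f_he_q$, where $h=N^{-1/3}$. The Kullback–Leibler divergence is $\epsilon^2\mathbb E|\mathcal Df_h|^2/2\le C\epsilon^2$, and the values of $\eta$ differ by at least $c\epsilon h$. Le Cam's two-point bound gives $\mathcal R\ge cN^{-1/3}$.

**The degree term.** If $d>N^2$, replace $d$ by $N^2$. This suffices because $r(N,N^2)\ge1$. Write $\Lambda=\Lambda(N,d)$ and $r=r(N,d)$. By the previous paragraph, we may assume that $N$ is large and $d\Lambda^2\ge N$.

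Choose a set $\mathcal A\subset\mathrm{ne}(p)\setminus\{q\}$ of size $D=\lfloor d/4\rfloor\ge cN/\log^2N$. Let $L$ be the least positive integer with $2^{-3L}\le d/(\Lambda N^2)$. Then
$$L\asymp\Lambda,\qquad2^{-L}\ge1/N,\qquad L2^{-L}\asymp r,\qquad LN^22^{-3L}\le CD. \tag{20}$$

Let $E$ be the matrix with entries $E_{ll'}=1\{l+l'=L\}$, for $0\le l,l'\le L$. Its eigenvalues are $\pm1$. Define two priors by taking $\beta_q=\epsilon$ and, independently for $v\in\mathcal A$,
$$\beta_v=\epsilon D^{-1/2}\sum_{l=0}^Lg_{v,l}f_{2^{-l}},\qquad (g_{v,l})_l\sim N_{L+1}(0,\mathrm{Id}\pm E).$$
The other coordinates of $\beta$ are zero.

By Chebyshev's inequality, $\max_lD^{-1}\sum_vg_{v,l}^2\le4$ with probability $1-O(L/D)=1-o(1)$. The derivatives of the functions $f_{2^{-l}}$ are supported on essentially disjoint sets. On this event, $|\beta|\le3\epsilon$ and $\beta$ is $2\epsilon$-Lipschitz, so the process lies in $\mathcal F$.

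Under the two priors,
$$\sum_{v\in\mathcal A}\beta_v(z)^2\sim\frac{\epsilon^2}4\Big\{\sum_{l=0}^L4^{-l}\pm(L+1)2^{-L}\Big\}\frac{\chi^2_D}D.$$
Since $D^{-1/2}=o(r)$, the value of $\eta$ lies within $o_P(r)$ of a deterministic number under each prior. By (20), these two numbers differ by at least $c\epsilon^3r$.

It remains to compare the two mixtures. Let $F$ be the matrix with columns $F_l=\mathcal Df_{2^{-l}}$. Given the revealed sequence, the series $X^{(v)}$, $v\in\mathcal A$, are independent and centred Gaussian, with covariance
$$\Gamma_\pm=\mathrm{Id}+\epsilon^2D^{-1}F(\mathrm{Id}\pm E)F^\top\succeq\mathrm{Id}.$$
The other series are conditionally independent of these and have the same law under both priors.

With $\Delta=\Gamma_+-\Gamma_-$, the symmetrised divergence for one series is $\frac12\operatorname{tr}(\Gamma_-^{-1}\Delta\Gamma_+^{-1}\Delta)\le\frac12\|\Delta\|_F^2$. The divergence between the mixtures is therefore at most $2\epsilon^4D^{-1}\mathbb E\|FEF^\top\|_F^2$. By Cauchy–Schwarz, (19) and (20),
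$$\mathbb E\|FEF^\top\|_F^2=\sum_{l,l'}\mathbb E\langle F_l,F_{l'}\rangle\langle F_{L-l},F_{L-l'}\rangle\le CN^22^{-3L}\sum_{l,l'}2^{-|l-l'|}\le CD.$$

For small $\epsilon$, Pinsker's inequality shows that the two error probabilities of any test sum to at least $1/2$. On the other hand, take an estimator with maximal risk $\mathcal R'$ and threshold it midway between the two values of $\eta$. The errors of this test sum to at most $o(1)+C\mathcal R'^2/(\epsilon^3r)^2$. Hence $\mathcal R\ge cr$. □

### D.2 Proof of Corollary 5.1

1. Suppose that $d_{pq}=O(N/\log^2N)$. Since $a_{pq}\le d_{pq}$ and $\Lambda\le C\log N$, condition (5) holds and $r\asymp N^{-1/3}$. Conversely, if $\mathcal R=O(N^{-1/3})$, the lower bound gives $d_{pq}\Lambda^2=O(N)$. Then $d_{pq}=O(N)$, so $\Lambda\ge c\log N$ and $d_{pq}=O(N/\log^2N)$.

2. Necessity follows from $r^3\ge d_{pq}/N^2$. For sufficiency, apply the upper bound with
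$$d=\max\big\{d_{pq},\,N^2\exp(-\sqrt{N/a_{pq}})\big\}=o(N^2).$$
Then $\Lambda(N,d)\le2\sqrt{N/a_{pq}}$, so (5) holds with $C_0=4$. Also $r(N,d)\to0$.

3. If $d_{pq}>N^2$, the lower bound gives $\mathcal R\asymp1$. Otherwise, Proposition 4.1 implies (5), because $\sqrt x\log^2(e+1/x)$ is bounded on $(0,1]$. □

### D.3 Proof of Proposition 5.1

Put $D=n-2$. Let $g$ vanish at $p$ and $q$, and have independent $N(0,\epsilon^2/D)$ entries elsewhere. Take the constant function $\beta=\epsilon e_q+g$ in (18), and add $\gamma gg^\top$ to $\Sigma_j$, where $\gamma\in\{0,1\}$. Since $|g|\to\epsilon$ in probability, the process lies in $\mathcal F$ with probability tending to one. Block inversion gives
$$\eta=\epsilon\Big\{1+\epsilon^2+\frac{|g|^2}{1+\gamma|g|^2}\Big\}^{-1/2}.$$
The two limits of $\eta$ differ. It suffices to show that the total variation distance between the two mixtures tends to zero.

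Let $x_0=\mathcal D1$, which is revealed, and let $x_1$ be a hidden independent copy. Their covariance is at most $\mathrm{Id}$ and has trace $N$. At a total variation cost $o(1)$, condition on $|x_0|^2\le2N$ and $|x_1|^2\le2N$. Fix the revealed sequence.

Given $x_1$, the $D$ series outside $\{p,q\}$ are independent Gaussian vectors with covariance
$$\Gamma_\gamma=\mathrm{Id}+\epsilon^2D^{-1}(x_0+\gamma x_1)(x_0+\gamma x_1)^\top.$$
The matrix $\Delta=\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$ has rank at most two and norm $O(N/D)$. Define $\Delta'$ in the same way from an independent copy $x_1'$. Gaussian integration gives
$$1+\chi^2=\mathbb E\det(\mathrm{Id}-\Delta\Delta')^{-D/2}\le\mathbb E\exp\big\{\tfrac D2\operatorname{tr}(\Delta\Delta')+CN^4/D^3\big\}.$$

Write $[x,y]=x^\top\Gamma_0^{-1}y$. Put $w_0=[x_0,x_0]$, $w_1=[x_0,x_1]$, $w_2=[x_0,x_1']$ and $w_3=[x_1,x_1']$, all bounded in absolute value by $2N$. Then
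$$\begin{aligned}\operatorname{tr}(\Delta\Delta')&=\frac{\epsilon^4}{D^2}\big\{(w_0+w_1+w_2+w_3)^2-(w_0+w_1)^2-(w_0+w_2)^2+w_0^2\big\}\\&\le\frac{CN}{D^2}\big(|w_1|+|w_2|+|w_3|\big).\end{aligned}$$
Each of $w_1,w_2,w_3$ is conditionally centred Gaussian with variance at most $2N$, apart from conditioning on an event of probability $1-o(1)$. Since $N^{3/2}/D\to0$, Hölder's inequality gives $\chi^2\to0$, uniformly in $x_0$. □

### D.4 Proof of Corollary 5.2

For the upper bound, take $\mu=2\log(nN)$, so that $\bar N=N'$. As in Section D.2, condition (5) holds on every edge and $r\asymp N'^{-1/3}$. Apply the estimator to every edge at $\lceil N\rceil$ equally spaced times. Use the nearest grid point at other times, and use zero on non-edges.

The expected maximum error on the grid is at most $C(2n^2N)^{1/\mu}N'^{-1/3}\le CN'^{-1/3}$. Since $\eta$ is Lipschitz in time, passing from the grid to $[0,1]$ adds at most $C/N$.

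For the lower bound, put $h=N'^{-1/3}$. Use $\beta=\epsilon f_he_q$ in (18), letting $(p,q)$ range over the edges and the centre of $f_h$ over $h,3h,5h,\dots$ in $[0,1]$. This gives at least $cn/h$ processes, whose partial coherences are pairwise at least $c\epsilon h$ apart in the supremum norm.

The logarithm of their number is at least $c\log(nN)$. By (19), each has divergence at most $C\epsilon^2Nh^3=C\epsilon^2\log(nN)$ from white noise. For small $\epsilon$, Fano's inequality (Tsybakov 2009) gives a risk of at least $ch$. □
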